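# Posterior Risk Dominance as a Riemann Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a predictive model is deployed, one would like to bound its expected loss using a small calibration set. Snell and Griffiths (2025) showed that, for every prior, their Bayesian quadrature posterior for this quantity is stochastically dominated by a Dirichlet-weighted average of the observed losses and the largest possible loss. Their proof passes through a variational problem, a density calculation, and an infimum of integrals over function space. We give a proof of a few lines that needs no lemmas and also covers discrete losses. We then show that the bound is exactly the infimum over priors. We also show that it depends on their definition of the posterior and fails under ordinary Bayesian conditioning.

## 1. Introduction

A black-box predictor is often approved for use on the evidence of a few calibration losses. Conformal risk control (Angelopoulos et al., 2024) turns these losses into a guarantee that holds on average over calibration sets. A practitioner, however, has only one such set. What does it say about the expected loss?

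Snell and Griffiths (2025) answer by treating the expected loss as the integral of an unknown quantile function. Their main result, Theorem 4.3, bounds the posterior distribution of this integral by that of a random variable $L^+$ which does not involve the prior. To prove it, they find the worst quantile function consistent with the data and carry an infimum over priors through the integrals that define the posterior.

In this paper, we show that no optimization is needed. The random numbers used to draw a quantile function from the posterior also produce a copy of $L^+$, and this copy is an upper Riemann sum for the function drawn. The theorem then says that an integral is at most its upper sum. Both ingredients, the upper sum and the law of uniform spacings, are classical and occur in the original paper. The simplification comes from using them on a single probability space.

## 2. Background

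We first fix notation and then review the existing argument.

### 2.1 Losses and Quantile Functions

Fix a predictor whose loss takes values in $(-\infty,B]$. If the loss has distribution function $F$, its quantile function is $K(t)=\inf\{x:F(x)\ge t\}$ for $0<t<1$. This function is nondecreasing, left-continuous, and at most $B$.

We have $K(t)\le x$ exactly when $t\le F(x)$. A loss can therefore be generated as $K(t)$ from a uniform *level* $t$, whether or not $F$ has atoms. For continuous $F$, the level of a loss $\ell$ is $F(\ell)$. In all cases the expected loss is

$$
L=J[K]:=\int_0^1K(s)\,ds\in[-\infty,B].
$$

We label the observed losses in increasing order, allowing ties, and append $B$:

$$
\ell_1\le\dots\le\ell_n\le\ell_{n+1}:=B .
$$

The distribution $\mathrm{Dir}(1,\dots,1)$ has constant density. It is thus the uniform distribution on the simplex

$$
\Delta=\Big\{u\in(0,1)^{n+1}:\ \sum_i u_i=1\Big\}.
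$$

### 2.2 The Existing Proof

The argument of Snell and Griffiths (2025, Appendices B.3–B.5) has four stages.

1. A constrained variational problem on an interval is solved by Euler's discretization method.
2. The solutions are joined to find the maximizer of $J$ among quantile functions that interpolate the data.
3. For continuous $F$, the density of the spacings between levels is computed with a Jacobian and matched to the Dirichlet density.
4. The posterior probability is expanded as an iterated integral. The integrals are exchanged, the infimum over priors is moved inside, and the maximizer is substituted.

We use none of these intermediate results.

## 3. Posterior Formulation

Given a prior $\pi$ on quantile functions, Snell and Griffiths (2025, Section 4.2) work with the mixture

$$
\begin{aligned}
p(K\mid\ell_{1:n})&=\int p(K\mid t_{1:n},\ell_{1:n})\,p(t_{1:n}\mid\ell_{1:n})\,dt_{1:n},\\
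p(K\mid t_{1:n},\ell_{1:n})&\propto\pi(K)\prod_{i=1}^n\delta(\ell_i-K(t_i)).
\end{aligned}
$$

For every prior and every data set, they give the sorted levels the law of a sorted uniform sample. Since $K$ is nondecreasing, sorted levels correspond to sorted losses. A draw from the mixture therefore consists of two steps.

- **(P1)** Sort $n$ independent uniform variables on $(0,1)$ to obtain $t_1<\dots<t_n$. Set $t_0=0$ and $t_{n+1}=1$.
- **(P2)** Draw $K$ from $\pi$ conditioned on $K(t_i)=\ell_i$ for $i=1,\dots,n$.

We call the resulting law the *quadrature posterior* and write it as $\Pr_\pi(\,\cdot\mid\ell_{1:n})$.

Step (P1) adds no hypothesis to those used in the original proof. That proof treats $p(t_{1:n}\mid\ell_{1:n})$ as free of $\pi$ when it moves the infimum inside. Its last equality then takes the spacings to be $\mathrm{Dir}(1,\dots,1)$ given the losses, which is equivalent to (P1). Section 4.4 shows that this convention cannot be dropped.

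To make sense of (P2), Snell and Griffiths assume that the conditioning event has positive prior mass. We call a prior *expressive* if this holds for all $0<t_1<\dots<t_n<1$. Our proof also allows conditioning on null events, since it applies to any probability kernel that returns a quantile function with $K(t_i)=\ell_i$. The infima below may be taken over expressive priors or over this larger class.

## 4. Our Approach

Section 4.1 contains the whole proof of the main theorem. Section 4.2 recovers the bounds that accompany it in the original paper. Section 4.3 shows that it is tight, and Section 4.4 examines the role of (P1). These supplementary results are proved in Appendix A.

### 4.1 Bound on the Posterior Risk

**Theorem 1** (Snell and Griffiths, 2025, Theorem 4.3). *Let $U\sim\mathrm{Dir}(1,\dots,1)$ and $L^+=\sum_{i=1}^{n+1}U_i\ell_i$. For every $b\le B$,*

$$
\inf_\pi\ \Pr\nolimits_\pi(L\le b\mid\ell_{1:n})\ \ge\ \Pr(L^+\le b).
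$$

*Proof.* Fix $\pi$, draw $t$ and $K$ by (P1) and (P2), and put $U_i=t_i-t_{i-1}$.

By symmetry, a sorted uniform sample is uniform on $\{0<t_1<\dots<t_n<1\}$. Taking differences is an affine bijection from this set onto $\Delta$, with partial sums as its inverse. So $U$ is uniform on $\Delta$, and we may use it as the weight vector in $L^+$.

Since $K$ is nondecreasing and at most $B$, we have $K\le\ell_i$ on $(t_{i-1},t_i)$ for $i=1,\dots,n+1$. Hence

$$
L=\sum_{i=1}^{n+1}\int_{t_{i-1}}^{t_i}K(s)\,ds\ \le\ \sum_{i=1}^{n+1}U_i\ell_i=L^+. \tag{1}
$$

Thus $L^+\le b$ implies $L\le b$, and the law of $L^+$ does not depend on $\pi$. ∎

The proof requires no lower bound on the loss and no continuity of $F$. In particular, it covers the 0–1 miscoverage loss of conformal prediction. The original paper addresses discrete losses in a footnote, without proof.

### 4.2 Recovering the Related Bounds

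Because (1) holds for each draw, it also controls means and quantiles.

**Corollary 2.** *The following hold for every prior.*

1. *$E_\pi(L\mid t_{1:n},\ell_{1:n})\le\sum_{i=1}^{n+1}(t_i-t_{i-1})\ell_i$.*
2. *For $\beta\in(0,1)$, let $b^*_\beta=\inf\{b:\Pr(L^+\le b)\ge\beta\}$. Then $\Pr_\pi(L\le b\mid\ell_{1:n})\ge\beta$ for all $b\ge b^*_\beta$.*
3. *$E_\pi(L\mid\ell_{1:n})\le(\ell_1+\dots+\ell_n+B)/(n+1)$.*

The first two statements are Theorem 4.1 and Corollary 4.4 of Snell and Griffiths. The right side of the third is the quantity that conformal risk control compares with its target.

### 4.3 Tightness of the Bound

Although we never solved for a worst case, nothing has been lost.

**Proposition 3.** *The inequality in Theorem 1 is an equality for every data set and every $b\le B$.*

The distribution function of $L^+$ is therefore the best lower bound that is valid for all priors.

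### 4.4 Dependence on the Law of the Levels

The levels form a uniform sample before the losses are seen, and step (P1) keeps that law afterwards. Ordinary Bayesian conditioning generally changes it. By the *ordinary posterior* we mean the conditional law of $K$ given the losses, in the model where $K\sim\pi$ and the losses are then sampled independently with quantile function $K$.

**Proposition 4.** *For every data set and every $b<B$, there are expressive priors under which the ordinary posterior probability of $\{L\le b\}$ is arbitrarily small.*

The weight $U_1$ can be arbitrarily close to one, so $\Pr(L^+\le b)>0$ whenever $b>\ell_1$. With the ordinary posterior in place of the quadrature posterior, Theorem 1 would therefore be false for every $b\in(\ell_1,B)$.

Continuous losses behave no better. Take $n=1$, $B=1$, and $F_\theta(x)=x^\theta$ on $[0,1]$, so that $L=\theta/(1+\theta)$. Give $\theta$ a gamma prior with shape $k$ and rate $1$. After observing $\ell_1\in(0,1)$, the ordinary posterior is gamma with shape $k+1$ and rate $1-\log\ell_1$. As $k\to\infty$, the posterior law of $L$ concentrates at $1$, while $L^+$ remains uniform on $[\ell_1,1]$.

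## 5. Discussion

Of the four stages in Section 2.2, the first two disappear, because an upper bound on an integral does not require a maximizer. The third reduces to the fact that affine bijections preserve uniform distributions. The fourth becomes an inclusion of events, because $L$ and $L^+$ are defined together.

Theorem 1 should be distinguished from the statement that $b^*_\beta$ is a frequentist confidence bound. Under repeated sampling from a fixed distribution, the weights in (1) generally depend on the losses, whereas $b^*_\beta$ is computed with fresh weights.

The frequentist statement follows instead from a conjecture of Gaffke (2005), proved by Vlassis and Thomas (2026). Their theorem concerns independent nonnegative variables $X_1,\dots,X_n$ with means at most one. Writing $G(x)=\Pr(\sum_{i\le n}U_ix_i\le1)$, it states that $\Pr(G(X)\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. The link to $L^+$ is the substitution $X=(B-\ell)/(B-\mu)$, where $\mu$ is the true mean loss, which turns $G$ into $\Pr(L^+\ge\mu)$. We neither use nor reprove that theorem.

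## 6. Related Work

**Bayesian Quadrature for Conformal Prediction.** Theorem 1, the quadrature posterior, and the use of a right-endpoint rule in this setting are due to Snell and Griffiths (2025). Theirs is the only earlier complete proof of the theorem that we know of. Lou and Luo (2026) state a weighted variant. They take the Dirichlet law of the spacings as an explicit assumption and describe their arguments as sketches.

**Distribution-Free Bounds on a Mean.** The law of uniform spacings underlies the tolerance regions of Wilks (1941) and Tukey (1947), and its derivation by an affine map is standard. Bounding a mean by a step function built on the order statistics goes back at least to Anderson (1969). The closest precedent for (1) is the *conservative completion* of Learned-Miller and Thomas (2019), whose induced mean is $L^+$. Rodríguez (2026) records a finite-population version of the same inequality and notes that it can fail when the true spacings are replaced by an independent copy.

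**Fiducial Inference.** Retaining the sampling law of the levels after observing the data is a fiducial step. Cui and Hannig (2019) use it to enclose an unknown distribution function between random step functions. In this language, Proposition 3 identifies the infimum over priors with a lower probability in the sense of Dempster (1967). The conflict between such constructions and countably additive conditioning is well known for rank-based prediction (Hill, 1968; Lane and Sudderth, 1978; Datta et al., 2025). Proposition 4 is an elementary instance of it for the expected loss.

## 7. Conclusion

The dominance theorem of Snell and Griffiths follows from comparing a monotone function with its upper Riemann sum on a random partition. The argument applies to continuous and discrete losses alike, and it gives the best prior-free bound for the quadrature posterior.

## A. Proofs of the Supplementary Results

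Nothing in this appendix is needed for Theorem 1.

### A.1 Proof of Corollary 2

For the first statement, take the expectation of (1) given $t$. For the second, right continuity of distribution functions gives $\Pr(L^+\le b)\ge\beta$ for all $b\ge b^*_\beta$, and (1) transfers this to $L$. For the third, take the expectation of (1), noting that $E(U_i)=1/(n+1)$ by symmetry. ∎

### A.2 Proof of Proposition 3

We construct priors that favor large expected loss. For rationals $0=r_0<r_1<\dots<r_n<r_{n+1}=1$, let $K_r$ equal $\ell_i$ on $(r_{i-1},r_i]\cap(0,1)$ for $i=1,\dots,n+1$. These quantile functions form a countable set $\mathcal S$, and

$$
J[K_r]=\sum_{i=1}^{n+1}(r_i-r_{i-1})\ell_i\in[\ell_1,B]. \tag{2}
$$

Let $\pi_0$ be a probability on $\mathcal S$ that gives every member positive mass. For $c>0$, define

$$
\pi_c(K)\propto e^{cJ[K]}\pi_0(K).
$$

If $t_i\le r_i<t_{i+1}$ for $i=1,\dots,n$, then $K_r(t_i)=\ell_i$ for all these $i$. Such rationals exist for every $t$, so each $\pi_c$ is expressive.

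Now let $w:\mathcal S\to[0,1]$ be a weight function, and suppose that some $K'\in\mathcal S$ has $w(K')>0$ and $J[K']>b$. Bounding the numerator below by its largest exponential factor, and keeping only the term $K'$ in the denominator, gives

$$
\frac{\sum_{K:\,J[K]\le b}w(K)\pi_c(K)}{\sum_K w(K)\pi_c(K)}
\ \le\ \frac{e^{cb}}{w(K')\,\pi_0(K')\,e^{cJ[K']}}
\ \longrightarrow\ 0\qquad(c\to\infty). \tag{3}
$$

Fix $t$ with $\sum_i(t_i-t_{i-1})\ell_i>b$, and let $w$ be the indicator of the conditioning event in (P2). Choose rationals $r_i\in[t_i,t_{i+1})$ so close to $t_i$ that (2) exceeds $b$. Then (3) applies with $K'=K_r$, and so

$$
\Pr\nolimits_{\pi_c}(L\le b\mid t_{1:n},\ell_{1:n})\to0.
$$

For every other $t$, this conditional probability equals one by (1). Integrating over $t$ and using bounded convergence gives

$$
\Pr\nolimits_{\pi_c}(L\le b\mid\ell_{1:n})\to\Pr(L^+\le b).
$$

Together with Theorem 1, this proves equality. ∎

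### A.3 Proof of Proposition 4

Use the same priors $\pi_c$, and let $w$ be the likelihood

$$
w(K)=\prod_{i=1}^n\operatorname{Leb}\{s\in(0,1):K(s)=\ell_i\}.
$$

This is positive on all of $\mathcal S$. By Bayes' rule, the left side of (3) is now the ordinary posterior probability of $\{L\le b\}$. By (2),

$$
J[K_r]\ge r_n\ell_1+(1-r_n)B,
$$

which exceeds $b$ when $r_n$ is small enough. Applying (3) with $K'=K_r$ shows that the ordinary posterior probability tends to zero as $c\to\infty$. ∎
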